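# Learning Mixtures of Linear Regressions: The Price of Different Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Liang showed that a noiseless mixture of $k$ linear regressions can be learned from a number of samples nearly linear in the dimension $d$, even when every component has its own unknown covariance $\Sigma_i^2$ with $I\preceq\Sigma_i\preceq\sigma I$. Their bound grows with $\sigma$, although $O(d)$ samples identify the model for every $\sigma$. We ask what an efficient algorithm has to pay for $\sigma$. For fixed $k$ and mixing proportions bounded below, we give a polynomial-time algorithm that recovers all the weights exactly from $\tilde O((d+\sigma^4)\sigma^{4k-4})$ samples. For every even $k$, we prove that tests of degree $D$ need $\Omega(\min\{d\sigma^{4k-4},d^2/D\})$ samples, even for nearly balanced and well-separated mixtures. So for even $k$ the algorithm meets the low-degree barrier, up to logarithmic factors, throughout the subquadratic regime.

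## 1 Introduction

This paper concerns the number of samples needed to learn Mixtures of Linear Regressions (MLR) efficiently. Each observation $(x,y)$ comes from one of $k$ hidden components. Component $i$ draws $x$ from its own distribution and reports $y=\langle w_i,x\rangle$, and the learner must find $w_1,\dots,w_k$.

Most of the theory assumes that all components share one distribution of $x$. Li and Liang (2018) let component $i$ have its own Gaussian law $\mathcal N(0,\Sigma_i^2)$ with $I\preceq\Sigma_i\preceq\sigma I$. For fixed $k$ and $\sigma$ they need only $\tilde O(d)$ samples, far fewer than the $d^2$ needed to learn the component distributions. They attribute the saving to the side information in the label.

How much is this side information worth when the covariances are very different? Statistically, $\sigma$ is irrelevant, since exhaustive search succeeds with $O(d)$ samples. It is also harmless when the covariances are equal, since the data can be whitened. Any polynomial cost in $\sigma$ is therefore computational, and is caused by the differences between the covariances. To our knowledge, this cost has not been studied.

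We show that the cost is a factor $\sigma^{4k-4}$ in the sample size. Our algorithm achieves this factor for every $k$, and our low-degree lower bound matches it for every even $k$. In particular, the exponent of $\sigma$ in the term that multiplies $d$ grows with the number of components. Once $\sigma$ reaches $d^{1/(4k-4)}$, low-degree tests need about $d^2$ samples and the saving is gone.

The lower bound tunes the covariances so that the informative moments become divided differences of high order. The algorithm searches for projections on which the variances of the components move apart. Its main lemma says that when this search stalls, the desired gradient has already been found.

**Organization.** Section 2 discusses earlier work, and Section 3 states the model and the theorems. Section 4 explains the ideas. Sections 5 and 6 give the algorithm and the hard instance, with their key lemmas. All proofs are in the appendix.

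## 2 Related Work

For standard Gaussian covariates, the dependence on $k$ has been improved to subexponential (Chen, Li and Song, 2020), then quasi-polynomial (Diakonikolas and Kane, 2020), and then polynomial (Diakonikolas and Kane, 2025; Cao, Qi and Wang, 2027). These results use the common known covariance.

With different covariances, the closest work is Li and Liang (2018). We borrow three of their ideas: measuring progress by the smallest residual variance, cancelling covariances with a polynomial whose roots are set by the variances, and removing components one at a time. Fourier transforms of the residual were used by Chen, Li and Song (2020).

Some algorithms avoid $\sigma$ at the cost of a higher power of $d$. Fitting a polynomial that vanishes on the data takes $O(d^k)$ samples (Vidal, Ma and Sastry, 2005). Anderson et al. (2024) cluster separated centered Gaussians with $d^{O(1)}$ samples when the proportions are bounded below.

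Unknown covariances cause computational gaps in other problems. Examples are clustering two Gaussians (Davis, Díaz and Wang, 2021) and regression with adversarial outliers (Diakonikolas, Kong and Stewart, 2019). For the latter, Adil et al. (2026) study the role of the condition number with subquadratic samples. Our instances have no outliers and no noise.

We use the low-degree framework (Hopkins, 2018; Kunisky, Wein and Bandeira, 2019) and the hidden-subspace method of Diakonikolas, Kane and Stewart (2017). Expanding in Hermite moments conditional on the label follows Damian et al. (2024) and Damian, Lee and Bruna (2025). Growing a subspace by moment computations is also familiar from multi-index models (Diakonikolas et al., 2025). What is new here is the hard instance and an algorithm that matches it.

## 3 Problem Definition and Our Result

The samples $(x,y)\in\mathbb R^{d+1}$ are independent, and each is generated by
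$$i\sim p,\qquad x\sim\mathcal N(0,\Sigma_i^2),\qquad y=\langle w_i,x\rangle, \tag{1}$$
where $p$ is a distribution on $[k]$ and $k\ge2$.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|u\|_A^2=u^\top Au$, and $P_K$ for the orthogonal projection onto $K$. The positive constants $c,C$, and those in $O(\cdot)$, depend only on $k$ and $p_{\min}$ and may change from line to line. The notation $\tilde O$ hides powers of $\log(d\sigma/\Delta)$. Running times count operations on real numbers, with unit cost for elementary functions and random draws, and cost $O(d^3)$ for an eigendecomposition.

**Assumptions.** These are the assumptions of Li and Liang. The learner knows $k,\sigma,p_{\min},\Delta$.

- **(A1)** $I\preceq\Sigma_i\preceq\sigma I$ for all $i$, where $\sigma\ge2$.
- **(A2)** $p_i\ge p_{\min}>0$ for all $i$.
- **(A3)** $\|w_i\|\le1$, and $\|w_i-w_j\|\ge\Delta$ for $i\ne j$, where $\Delta\in(0,1]$.

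**Our result.** The first theorem gives the algorithm.

**Theorem 1 (Upper bound).** *Under (A1)–(A3), Algorithm 3 uses*
$$N=O\Big((d+\sigma^4)\,\sigma^{4k-4}\,\log^4\sigma\,\log^2\frac{d\sigma}{\Delta}\Big)$$
*samples and time $\sigma^{O(1)}\tilde O(d^3)$. With probability at least $1-1/(10d)$, it outputs exactly $\{w_1,\dots,w_k\}$.*

A *test of degree $D$* is a polynomial of total degree at most $D$ in the covariates $x_1,\dots,x_N$. Its coefficients may be arbitrary square-integrable functions of the labels $y_1,\dots,y_N$.

**Theorem 2 (Lower bound).** *For every even $k\ge2$ there are $c,\Delta_k,\sigma_k>0$ with the following property. For all $\sigma\ge\sigma_k$ and $d\ge2$, there is a random instance satisfying (A1)–(A3) with $p_{\min}=1/(2k)$ and $\Delta=\Delta_k$, and a null model in which $x$ is a spherical Gaussian independent of $y$. The laws $\mathbb P$ and $\mathbb Q$ of $N$ samples from these two models satisfy:*

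1. *If $1\le D\le cd$ and $N\le c\min\{d\sigma^{4k-4},d^2/D\}$, then every test $F$ of degree $D$ has*
$$|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F|\le\tfrac1{10}\sqrt{\operatorname{Var}_{\mathbb Q}F}.$$
2. *Suppose an algorithm finds, with probability $0.9$, a vector within distance $c$ of some $w_i$. Then with $O(1)$ more samples it distinguishes the two models, with error at most $0.2$ under each.*

A test separates two laws when the difference of its means is large compared with its standard deviation. Part 1 rules this out, and Part 2 shows that learning is at least as hard as testing. This is the usual kind of evidence for computational hardness. It is not a bound on all polynomial-time algorithms: lattice methods beat low-degree tests in some noiseless problems (Zadik et al., 2022).

The barrier is not statistical. Almost surely, any $d$ covariates are linearly independent, so a vector outside $\{w_1,\dots,w_k\}$ fits at most $k(d-1)$ samples exactly. With $N=Cd$ samples, each $w_i$ fits more than that with high probability.

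| | Samples, for fixed $k$ and $p_{\min}$ | Remark |
|---|---|---|
| Exhaustive search | $O(d)$ | exponential time |
| Vidal, Ma and Sastry | $O(d^k)$ | any $\sigma$ |
| Anderson et al. | $d^{O(1)}$ | clustering, any $\sigma$ |
| Li and Liang | $\tilde O(d)(\sigma/\Delta)^{O(k)}$ + a term free of $d$ | as in their appendix |
| Theorem 1 | $\tilde O(d\sigma^{4k-4}+\sigma^{4k})$ | exact recovery |
| Theorem 2 | $\Omega(\min\{d\sigma^{4k-4},d^2/D\})$ | degree $D$, even $k$ |

For even $k$ and polylogarithmic $D$, our two bounds agree up to logarithms whenever $\sigma^{4k-4}\le d$. For $k=2$ the second row covers the remaining range, so the threshold is $\min\{d\sigma^4,d^2\}$ for all $\sigma$.

Li and Liang state their theorem in two forms. In the main text the factor multiplying $d$ is $\mathrm{poly}(k\sigma/(\Delta p_{\min}))$, and in the appendix it is $(\sigma/(\Delta p_{\min}))^{O(k)}$. Take a large even $k$ and let $\sigma$ be a small power of $d$. By Theorem 2, an algorithm achieving the first form would beat every low-degree test. Our results support the second form and identify its exponent in $\sigma$.

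## 4 Overview

Divide $x$ and $y$ by $\sigma$, so that the covariances $S_i=\Sigma_i^2/\sigma^2$ satisfy
$$\sigma^{-2}I\preceq S_i\preceq I.$$
A *form* is a linear function $\ell=ty+\langle u,x\rangle$ of the sample. Writing $\mathbb E_i$ for expectation under component $i$, define
$$q_i=\mathbb E_i\ell^2,\qquad g_i=\mathbb E_i[\ell x],\qquad b_i=e^{-q_i/2},\qquad \pi_i=p_ib_i.$$
We write $q_i(\ell)$ and $g_i(\ell)$ when the form needs to be named. By Cauchy–Schwarz, $g_ig_i^\top\preceq q_iS_i$.

For a polynomial $f(b)=\sum_af_ab^a$, put $|f|=\sum_a|f_a|$. Differentiating the Gaussian characteristic function gives
$$m_f:=\sum_a f_a\frac{\mathbb E[\sin(\sqrt{a+1}\,\ell)\,x]}{\sqrt{a+1}}=\sum_i\pi_if(b_i)\,g_i, \tag{2}$$
$$M_f:=\sum_af_a\,\mathbb E[\cos(\sqrt a\,\ell)\,xx^\top]=\sum_i\Big(p_if(b_i)S_i-\pi_if'(b_i)\,g_ig_i^\top\Big). \tag{3}$$

**Where the exponent comes from.** If $\ell$ is a residual of variance one, then $g_i$ is a descent direction for the squared loss of component $i$. It can be as short as $1/\sigma$.

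Formula (3) combines values and derivatives of $f$, and all the derivative terms have the same sign. A divided difference with double nodes has exactly this shape. So we take $k/2$ nodes at distance about $\sigma^{-2}$ from one another. Each is shared by two components with opposite $g_i$, which makes (2) vanish. We then choose the $S_i$ so that the informative part of the second moment is a divided difference of order $k-1$. It has size $\sigma^{-2(k-1)}$, while the sampling noise is $\sqrt{d/N}$. The two are equal at $N=d\sigma^{4k-4}$.

**Moving the variances apart.** The algorithm needs $g_i$ to accuracy $c/\sigma$. Isolating it in (2) by interpolation is too expensive: even with nodes $\sigma^{-2}$ apart, this takes $d\sigma^{4k-2}$ samples.

However, an estimate dominated by noise is still slightly correlated with the truth, and adding it to the form moves the nodes apart. We collect such directions in a subspace. The separation between two components can double only $O(\log\sigma)$ times. In a round where no separation doubles, we show that $g_i$ is close to the span of the estimates of (2).

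**Preconditioning.** Plain gradient descent takes about $\sigma^2$ steps, and fresh samples for each step would spoil the exponent. We precondition with the average covariance of a group of components. Either one step makes constant progress, or a short power iteration finds a direction that removes a component from the group. The second outcome can occur at most $k-1$ times.

## 5 Algorithm

We use the constants
$$\mu=\frac1{20k},\qquad\lambda=\frac{p_{\min}}{80k^2},\qquad\gamma=\frac{\lambda\mu^k}{4k},\qquad\varepsilon=\frac{\gamma}{1024},$$
and the parameters
$$\theta=\frac{c_0}{\sigma^2},\qquad T=\Big\lceil8k\log_2\frac{13}{\theta}\Big\rceil,\qquad L=C_0T,\qquad\delta=\frac{\theta^{k-1}}{L}.$$
Here $C_0$ is a large constant, and $c_0$ is a small constant chosen after it. The constants in Lemmas 1 and 2 do not depend on $c_0$.

A *query* at a form $\ell$ computes the empirical versions $\hat m_f,\hat M_f$ of (2) and (3) on a batch of samples. Let $\mathcal G=\operatorname{span}(g_1,\dots,g_k)$. The query is *accurate* if, for all $f$ of degree at most $2k$,
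$$\|\hat m_f-m_f\|\le\delta|f|,\qquad\|\hat M_f-M_f\|\le\delta|f|,\qquad\|P_{\mathcal G}(\hat m_f-m_f)\|\le\delta\theta|f|. \tag{4}$$
Every batch has size $C(d+\theta^{-2})\delta^{-2}\log(d\sigma/\Delta)$, which makes inaccurate queries rare (Lemma 7).

We say that an event has *coin probability* at least $a$ if the following holds for every fixed data set: with probability at least $a$ over the algorithm's own random choices, either the event occurs or some query is inaccurate. In the analysis, the target component is always numbered $1$.

### 5.1 Finding the Gradient of One Component

> **Algorithm 1: Gradient$(\ell_0)$**
>
> Set $K_0=\{0\}$ and draw $t^*$ uniformly from $[T]$. For $t=1,\dots,t^*$:
>
> 1. Draw $u\sim\mathcal N(0,P_{K_{t-1}}/(4kT))$. Query both forms $\ell_\pm=\ell_0\pm\langle u,x\rangle$ on a new batch.
> 2. For each sign, let $V_\pm=\{\hat m_f(\ell_\pm):\deg f<k\}$.
> 3. For each sign, use Lemma 9 to find a set $Z_\pm$ of at most $k$ unit vectors in $V_\pm^\perp$ such that, for all unit $v\in V_\pm^\perp$ and all $f$ with $\deg f<k$,
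> $$|v^\top\hat M_f(\ell_\pm)v|\le2k\max_{z\in Z_\pm}|z^\top\hat M_f(\ell_\pm)z|.$$
> 4. Set $K_t=K_{t-1}+V_++V_-+\operatorname{span}(Z_+\cup Z_-)$.
>
> Return the subspace $W=V_++V_-$ from round $t^*$.

The next lemma is the core of the analysis. Its hypothesis says that the new directions would not separate the components much more than they are already separated.

**Lemma 1 (Stalling).** *Consider an accurate query at a form with $q_1\le25$. Let $V,Z$ be computed as in steps 2 and 3, and let $V'=V+\operatorname{span}Z$. Suppose that*
$$\|P_{V'}(g_j-g_1)\|\le L\,(|b_j-b_1|+\theta)\quad\text{for all $j$ with }q_j\le27. \tag{5}$$
*Then $\operatorname{dist}(g_1,V)\le C\sqrt\theta$.*

**Lemma 2 (Gradient).** *Suppose $q_1(\ell_0)\le1$. The output of Algorithm 1 has dimension at most $2k$. With coin probability at least $1/2$, it satisfies $\operatorname{dist}(g_1(\ell_0),W)\le C\sqrt\theta$.*

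We take $c_0$ so small that this distance is at most $\varepsilon/\sigma$. Then $W$ contains a vector $\tilde g$ with
$$\|\tilde g-g_1(\ell_0)\|_{S_1^{-1}}\le\varepsilon. \tag{6}$$

### 5.2 Improving One of the Weights

Define $\operatorname{res}(v)=\min_i\|w_i-v\|_{S_i}$. The next procedure tries to reduce it by a constant factor. Given $H\succ0$ and a subspace $E$, let $\operatorname{Draw}(E)$ be a uniform point on the unit sphere of $(E,\|\cdot\|_H)$. The procedure stops if an operation is undefined, and keeps the candidates it has produced.

> **Algorithm 2: Trial$(v,s)$**
>
> Set $\mathcal U=\emptyset$ and $J=\lceil C\log\sigma\rceil$. Repeat the following phase $k$ times:
>
> 1. Let $\xi=\sum_{u\in\mathcal U}t_uu$ with independent $t_u\sim\mathcal N(0,1)$. Draw $a$ uniformly from $\{0,\dots,k-1\}$. Query $\ell=\langle\xi,x\rangle/\sqrt{\lambda\mu^a}$ on a new batch.
> 2. Draw $f$ of degree at most $2k$ with independent coefficients uniform in $[-7^{2k},7^{2k}]$. Set $H=(4/p_{\min})\hat M_f$.
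> 3. Let $W=\text{Gradient}((y-\langle v,x\rangle)/s)$ and $u_0=\operatorname{Draw}(H^{-1}W)$. Output the candidate $v+(\varepsilon s/2)u_0$.
> 4. For $j=0,\dots,J-1$, let $W=\text{Gradient}(\langle u_j,x\rangle)$ and $u_{j+1}=\operatorname{Draw}(\operatorname{span}(u_j)+H^{-1}W)$.
> 5. Add a uniformly chosen one of $u_0,\dots,u_J$ to $\mathcal U$.

Call $\mathcal U$ *valid* if $\|u\|_{S_1}^2\le\gamma$ for all $u\in\mathcal U$. Let $B(\mathcal U)$ be the set of $j$ such that $\|u\|_{S_j}^2\ge p_{\min}/5$ for some $u\in\mathcal U$. These are the components that $\mathcal U$ tells apart from the target. If $\mathcal U$ is valid, then $1\notin B(\mathcal U)$.

**Lemma 3 (Preconditioner).** *If $\mathcal U$ is valid, then with coin probability at least $\sigma^{-C}$, steps 1 and 2 give*
$$S_1\preceq H\preceq\frac5{p_{\min}}\sum_{j\notin B(\mathcal U)}p_jS_j. \tag{7}$$

**Lemma 4 (Progress).** *Suppose $s/2\le\operatorname{res}(v)\le s$. With coin probability at least $\sigma^{-C}$, Algorithm 2 outputs a candidate $v'$ with $\operatorname{res}(v')^2\le(1-\varepsilon^2/4)s^2$.*

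### 5.3 Learning All the Weights

One trial succeeds rarely, but many trials can share the same samples. So repetition costs time and almost no data. Let $A=8\varepsilon^{-2}\log(2/p_{\min})$.

> **Algorithm 3: Learning the mixture**
>
> 1. Set $v=0$ and $s=1$.
> 2. While $s>(\Delta/(d\sigma))^{C}$, run the following epoch.
>    - Run $\lceil\sigma^C\log(d\sigma/\Delta)\rceil$ copies of Trial$(v,s)$ with independent coins. Each step of the program has its own batch, which all copies share.
>    - Among $v$ and all the candidates, choose the $v'$ that maximizes the mean of $\cos(\sqrt{2A}\,(y-\langle v',x\rangle)/s)$ on a new batch.
>    - Set $v\leftarrow v'$ and $s^2\leftarrow(1-\varepsilon^2/8)s^2$.
> 3. Draw $Cd$ samples and keep the $d$ with the smallest $|y-\langle v,x\rangle|$. Solve $y=\langle w,x\rangle$ on them and output $w$.
> 4. From now on, discard every sample with $y=\langle w,x\rangle$. Restart with $k-1$ in place of $k$. When one component remains, solve for it from $d$ samples.

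Appendix C shows that this algorithm satisfies Theorem 1.

## 6 Lower Bound

The notation of this section and Appendix D is independent of Sections 4 and 5. We build a mixture in two dimensions and then hide it in $\mathbb R^d$.

Let $m=k/2$. Fix distinct $\alpha_1,\dots,\alpha_m\in[0,1]$, and put
$$\omega_i=\prod_{j\ne i}(\alpha_i-\alpha_j),\qquad\kappa_i=\sum_{j\ne i}\frac1{\alpha_i-\alpha_j}.$$
We choose the nodes so that the $\omega_i$ are distinct. This is possible because, for $i\neq j$, the difference $\omega_i-\omega_j$ is a nonzero polynomial in the nodes.

Let $\eta>0$ be a small constant and let $0<h\le\eta$. Define
$$a_i=1+h\alpha_i,\qquad\nu_i=\nu_0+\frac{\eta\,(4\kappa_i+h/a_i)}{\omega_i^2},$$
where $\nu_0$ is determined by $\sum_{i=1}^m\nu_i=1$. Then $\nu_0,\dots,\nu_m$ all equal $1/m+O(\eta)$. Set
$$g_i=\frac1{\omega_i}\sqrt{\frac{\eta h}{\nu_i}},\qquad\tau_i=\sqrt{\frac{\nu_0}{\nu_i}},\qquad e_i=-\frac{4\eta\kappa_i}{\nu_i\omega_i^2}.$$
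Component $(i,\pm)$ has proportion $\nu_i/2$. It draws $z\sim\mathcal N(0,R_{i\pm})$ and sets $y=\langle w_{i\pm},z\rangle$, where
$$R_{i\pm}=\begin{pmatrix}1+e_i&\pm\tau_i\\ \pm\tau_i&1\end{pmatrix},\qquad w_{i\pm}=\frac{a_i}{g_i}\begin{pmatrix}\pm1\\-\tau_i\end{pmatrix}.$$

Let $U\in\mathbb R^{d\times2}$ be a uniformly random matrix with orthonormal columns, drawn once. The covariate is $x=Uz+(I-UU^\top)\xi$, with an independent $\xi\sim\mathcal N(0,I_d)$. In the null model, $y$ has the same law as here, and $x\sim\mathcal N(0,I_d)$ is independent of $y$.

**Lemma 5 (Validity).** *For $\sigma\ge\sigma_k$ and a suitable $h=\Theta(\sigma^{-2})$, multiplying $x$ and $y$ by fixed scalars gives an instance satisfying (A1)–(A3), with $p_{\min}=1/(2k)$ and $\Delta=\Delta_k$.*

Such scaling does not change the class of tests, so we analyze the unscaled instance. Define the symmetric Hermite tensors by
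$$e^{\langle t,z\rangle-\|t\|^2/2}=\sum_{j\ge0}\frac{\langle\mathbf h_j(z),t^{\otimes j}\rangle}{\sqrt{j!}}.$$
Let $\zeta_j(y)=\mathbb E[\mathbf h_j(z)\mid y]$ and $\Lambda_j=\mathbb E\|\zeta_j(y)\|_F^2$.

**Lemma 6 (Hidden moments).** *We have $\Lambda_0=1$, $\Lambda_1=0$, $\Lambda_2\le Ch^{2k-2}$, $\Lambda_3\le Ch^{k-1}$, and $\Lambda_j\le12^j$ for all $j$.*

The choice of $e_i$ controls $\Lambda_2$, which produces the term $d\sigma^{4k-4}$. The choice of $\tau_i$ controls $\Lambda_3$, which lets the bound continue up to $d^2$. The choice of $\nu_i$ makes both compatible with noiseless labels.

## 7 Conclusion

With different covariances, a fixed number of noiseless regressions can be learned efficiently from about $d\sigma^{4k-4}$ samples in high dimension. For even $k$, low-degree tests cannot do better until this number reaches about $d^2$.

Three questions remain open.

- For odd $k$, one can add a known component with weight vector $0$ to the instance for $k-1$. This places the exponent between $4k-8$ and $4k-4$, and we do not know its value.
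- For $k>2$, we do not know whether $\tilde O(d^2)$ samples suffice for every $\sigma$.
- Our constants, including the exponent of $\sigma$ in the running time, grow quickly with $k$ and $1/p_{\min}$. It would be useful to reach the same sample size in time nearly linear in $Nd$.

## A Proofs for Finding the Gradient of One Component

**Proof of Lemma 1.** Write $\Pi=I-P_V$ and $d_j=|b_j-b_1|$. Call $j$ *near* if $q_j\le27$, and *far* otherwise. Near components have $\pi_j\ge c$ and $\|g_j\|\le C$. Far components have $d_j\ge c$. Every component has $\pi_j\|g_j\|\le p_j$.

If $\deg f<k$, then $\hat m_f\in V$, so
$$\Pi m_f=-\Pi(\hat m_f-m_f),\qquad\|\Pi m_f\|\le\delta|f|. \tag{8}$$

*Step 1: a bound from first moments.* Let $F_j(b)=\prod_{i\ne j}(b-b_i)$ and $\zeta=\hat m_{F_j}-m_{F_j}$. By (2), $m_{F_j}=\pi_jF_j(b_j)g_j$. So (8) gives
$$X_j:=\pi_j|F_j(b_j)|\,\|\Pi g_j\|^2=|\langle\Pi g_j,\zeta\rangle|.$$
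Call $\bar g\in\mathcal G$ a *center* if $\|\bar g\|\le C$ and $\|\Pi\bar g\|\le C\theta$. Suppose that $j$ is near, $\bar g$ is a center, and $t\ge c\theta$. Then
$$\|P_V(g_j-\bar g)\|\le CLt\quad\Longrightarrow\quad X_j\le Ct\,\theta^{k-1}. \tag{9}$$
To see this, write $\Pi g_j=(g_j-\bar g)-P_V(g_j-\bar g)+\Pi\bar g$. The first term lies in $\mathcal G$ and has bounded norm. By (4), the inner products of the three terms with $\zeta$ are at most $C\delta\theta$, $CLt\delta$ and $C\theta\delta$ in absolute value. Since $L\delta=\theta^{k-1}$, this proves (9).

If $j$ is far, then $X_j\le\min\{C\delta\sqrt{q_j},\,q_je^{-q_j/2}\}$. Use the first bound when $q_j\le4\log(1/\delta)$ and the second otherwise. This gives
$$X_j\le C\delta\sqrt{\log(1/\delta)}\le CL\delta\le Cd_j\theta^{k-1}. \tag{10}$$

*Step 2: the cluster of the target.* By the pigeonhole principle, there is $\tau\in[\theta(4k)^{-k},\theta]$ such that no $d_j$ lies in $(\tau/(4k),\tau)$. Let $\mathcal C=\{i:d_i\le\tau/(4k)\}$ and $r=|\mathcal C|$. Since $\theta$ is small, all members of $\mathcal C$ are near. Every $j\notin\mathcal C$ has $d_j\ge c\theta$.

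*Step 3: the case $r=1$.* Let $\bar g=\sum_j\pi_jg_j/\sum_j\pi_j$. By (8) with $f=1$, this is a center. Let $t=\max_jd_j$. For near $j$, (5) gives $\|P_V(g_1-g_j)\|\le CLt$. For far $j$, we have $\pi_j\|g_1-g_j\|\le C\le Ct$. Hence $\|P_V(g_1-\bar g)\|\le CLt$, and (9) gives $X_1\le Ct\theta^{k-1}$. Since $|F_1(b_1)|=\prod_{j\ne1}d_j\ge ct\theta^{k-2}$, we get $\|\Pi g_1\|^2\le C\theta$.

*Step 4: the case $r\ge2$.* Put
$$Q(b)=\prod_{j\notin\mathcal C}\frac{b-b_j}{b_1-b_j},\qquad f(b)=(b-b_1)Q(b),\qquad\rho=\prod_{j\notin\mathcal C}d_j\ge c\theta^{k-r}.$$
Both polynomials have degree less than $k$, and
$$\delta(|Q|+|f|)\le C\delta/\rho\le C\theta. \tag{11}$$
For $i\in\mathcal C$, each factor of $Q(b_i)$ is within $1/(4k)$ of $1$, so $Q(b_i)\in[3/4,4/3]$. Moreover,
$$f'(b_i)=Q(b_i)\Big(1+\sum_{j\notin\mathcal C}\frac{b_i-b_1}{b_i-b_j}\Big)\in[1/2,2],\qquad|f(b_i)|\le\theta.$$

Let $\bar g=m_Q/\sum_{i\in\mathcal C}\pi_iQ(b_i)$. This is a convex combination of the $g_i$ with $i\in\mathcal C$, and it is a center by (8) and (11). By (5),
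$$\|P_{V'}(g_j-\bar g)\|\le L(d_j+3\theta)\quad\text{for all near }j. \tag{12}$$
So (9) and (10) give $X_j\le Cd_j\theta^{k-1}$ for every $j\notin\mathcal C$.

For $j\notin\mathcal C$ and $i\in\mathcal C$, we have $|b_j-b_i|\ge d_j/2$. Therefore
$$|f'(b_j)|=\frac{d_j}{\rho}\prod_{i\notin\mathcal C,\ i\ne j}|b_j-b_i|\le\frac{C\,|F_j(b_j)|}{d_j^{\,r-1}\rho},$$
and
$$\pi_j|f'(b_j)|\,\|\Pi g_j\|^2\le\frac{C\theta^{k-1}}{d_j^{\,r-2}\rho}\le C\theta.$$
Also $f(b_j)=0$ for $j\notin\mathcal C$. Substituting these bounds in (3) and using (11), we find that for every unit $v\in V^\perp$,
$$v^\top\hat M_fv=-\sum_{i\in\mathcal C}\pi_if'(b_i)\langle g_i,v\rangle^2+O(\theta). \tag{13}$$

If $z\in Z$ and $i\in\mathcal C$, then (12) gives
$$|\langle g_i,z\rangle|\le\|P_{V'}(g_i-\bar g)\|+\|\Pi\bar g\|\le CL\theta.$$
Since $L^2\theta\le C$, (13) shows that $|z^\top\hat M_fz|\le C\theta$ for $z\in Z$. By the defining property of $Z$, the same bound holds for all unit $v\in V^\perp$, with a larger constant.

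Every term of the sum in (13) is nonnegative, and $\pi_1f'(b_1)\ge c$. Hence $\langle g_1,v\rangle^2\le C\theta$ for all such $v$, that is, $\|\Pi g_1\|^2\le C\theta$. ∎

**Proof of Lemma 2.** Each $V_\pm$ has dimension at most $k$. For the analysis, let all $T$ rounds run, so that $t^*$ is independent of the run. Write $g_j^0=g_j(\ell_0)$. For each $j$ with $q_j(\ell_0)\le100$, define
$$\Psi_j(K)=\theta+\|P_K(g_j^0-g_1^0)\|+\|P_K(S_j-S_1)P_K\|.$$
This is nondecreasing in $K$ and lies in $[\theta,13]$. So there are at most $k\log_2(13/\theta)\le T/8$ rounds in which some $\Psi_j$ more than doubles.

Consider the following three events in round $t=t^*$, where $K=K_{t-1}$.

(i) No $\Psi_j$ more than doubles. This fails with probability at most $1/8$.

(ii) $\|u\|\le4$. Since $\dim K\le4kT$, we have $\mathbb E\|u\|^2\le1$, so this fails with probability at most $1/16$.

(iii) $|q_j(\ell_\pm)-q_1(\ell_\pm)|\ge c(\Psi_j(K)-\theta)/T$ for both signs and all these $j$. Given the earlier rounds,
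$$q_j(\ell_\pm)-q_1(\ell_\pm)=\text{const}\pm2\langle g_j^0-g_1^0,u\rangle+u^\top(S_j-S_1)u.$$
With $\nu=1/(4kT)$, the variance of this polynomial is
$$4\nu\|P_K(g_j^0-g_1^0)\|^2+2\nu^2\|P_K(S_j-S_1)P_K\|_F^2\ge\nu^2(\Psi_j(K)-\theta)^2.$$
By Lemma 8, (iii) fails with probability at most $1/8$ when $c$ is small.

So all three events hold with probability more than $1/2$. Assume that they do, and fix a sign. By (ii), $q_1(\ell_\pm)\le25$. If $q_j(\ell_\pm)\le27$, then $q_j(\ell_0)\le100$, and at $\ell_\pm$ we have $|q_j-q_1|\le C|b_j-b_1|$. Moreover,
$$g_j(\ell_\pm)-g_1(\ell_\pm)=g_j^0-g_1^0\pm(S_j-S_1)u,$$
and $u\in K_t$. Hence, at $\ell_\pm$,
$$\|P_{K_t}(g_j-g_1)\|\le4\Psi_j(K_t)\le8\Psi_j(K)\le CT(|b_j-b_1|+\theta).$$
Since $V'\subseteq K_t$, this gives (5) when $C_0$ is large. If both queries are accurate, Lemma 1 applies to both signs. The result follows from $g_1(\ell_0)=(g_1(\ell_+)+g_1(\ell_-))/2$. ∎

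## B Proofs for Improving One of the Weights

**Proof of Lemma 3.** By Markov's inequality, $\|\xi\|_{S_1}^2\le4k\gamma=\lambda\mu^k$ with probability at least $3/4$.

Let $j\in B(\mathcal U)$, with witness $u$. Then $\|\xi\|_{S_j}\ge|\xi^\top S_ju|/\|u\|_{S_j}$. The right side is the absolute value of a centered Gaussian of variance at least $p_{\min}/5$. So $\|\xi\|_{S_j}^2\ge\lambda$ except with probability $1/(4k)$. All these bounds hold together with probability at least $1/2$.

In that case, one of the $k$ intervals $(\lambda\mu^{a+1},\lambda\mu^a)$ contains none of the numbers $\|\xi\|_{S_j}^2$. Step 1 picks it with probability at least $1/k$. Then the set $G=\{i:q_i(\ell)\le\mu\}$ contains $1$ and is disjoint from $B(\mathcal U)$, and every $j\notin G$ has $b_j\le e^{-1/2}$. Let
$$f_*(b)=\prod_{j\notin G}\Big(\frac{b-b_j}{1-b_j}\Big)^2,\qquad S_G=\sum_{i\in G}p_iS_i.$$
We have $|f_*|\le6^{2k}$ and $f_*(1)=1$, and $0\le f_*'\le6k$ on $[e^{-1/2},1]$.

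The components outside $G$ contribute nothing to $M_{f_*}$, because they sit at double roots. For $i\in G$, we have $1-3k\mu\le f_*(b_i)\le1$ and $0\preceq b_if_*'(b_i)g_ig_i^\top\preceq6k\mu S_i$. So (3) gives
$$\tfrac12S_G\preceq M_{f_*}\preceq S_G.$$

With probability at least $(c\theta)^{2k+1}\ge\sigma^{-C}$, step 2 draws $f$ with $|f-f_*|\le\theta$. By the definition of $M_f$, this implies $\|M_f-M_{f_*}\|\le\theta$. For an accurate query and small $c_0$, we obtain
$$\|\hat M_f-M_{f_*}\|\le\delta|f|+\theta\le\frac{p_{\min}}{4\sigma^2}.$$
Since $S_G\succeq p_{\min}S_1\succeq p_{\min}\sigma^{-2}I$, it follows that $\frac14S_G\preceq\hat M_f\preceq\frac54S_G$. This implies (7). ∎

**Proof of Lemma 4.** Let component $1$ attain $\operatorname{res}(v)$, and put $\beta=(w_1-v)/s$. Then $1/4\le\|\beta\|_{S_1}^2\le1$.

Consider a phase that starts with a valid $\mathcal U$. We show that, with coin probability at least $\sigma^{-C}$ given the past, it either outputs a good candidate, or keeps $\mathcal U$ valid and enlarges $B(\mathcal U)$. The set $B(\mathcal U)$ can grow at most $k-1$ times, so multiplying over the $k$ phases proves the lemma.

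By Lemma 3 we may assume (7). Each call to Draw is made in dimension at most $2k+1$. So for any given linear functional, with probability at least $c$ the drawn point attains at least $1-\gamma/16$ times its maximum on the sphere. Below we assume this event for the indicated functionals, and we assume (6) for the indicated calls to Gradient. There are at most $2J+2$ such events, and together they cost a factor $c^{J+1}\ge\sigma^{-C}$.

In step 3, the form has $g_1=S_1\beta$. Take $\tilde g$ as in (6), and let $\tilde u=H^{-1}\tilde g$. Define the linear functional $\Omega(u)=\beta^\top Hu$. Then
$$\Omega(\tilde u)=\beta^\top\tilde g\ge1/4-\varepsilon\ge1/8.$$

*Case 1: $\|\tilde u\|_H\ge2\varepsilon$.* Since $S_1\preceq H$,
$$\tilde u^\top S_1\beta\ge\tilde u^\top\tilde g-\varepsilon\|\tilde u\|_{S_1}\ge\|\tilde u\|_H^2-\varepsilon\|\tilde u\|_H\ge\varepsilon\|\tilde u\|_H.$$
So the draw gives $u_0^\top S_1\beta\ge\varepsilon/2$. Hence
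$$\|\beta-(\varepsilon/2)u_0\|_{S_1}^2\le1-\varepsilon^2/2+\varepsilon^2/4,$$
and the candidate is good.

*Case 2: $\|\tilde u\|_H<2\varepsilon$.* Now $\Omega(\tilde u)/\|\tilde u\|_H\ge64/\gamma$, so the draw gives $\Omega(u_0)\ge32/\gamma$.

Suppose that $\Omega(u_j)\ge32/\gamma$ and $\|u_j\|_{S_1}^2>\gamma$. The form $\langle u_j,x\rangle$ has $q_1\le1$ and $g_1=S_1u_j$. Take $\tilde g$ as in (6), and let $u'=u_j-H^{-1}\tilde g$. The operator $I-H^{-1}S_1$ is self-adjoint for the inner product given by $H$, with spectrum in $[0,1]$. Therefore
$$\|u'\|_H\le\sqrt{1-\|u_j\|_{S_1}^2}+\varepsilon\le1-\gamma/4.$$
On the other hand,
$$\Omega(u')=\Omega(u_j)-\beta^\top\tilde g\ge\Omega(u_j)-2\ge(1-\gamma/16)\,\Omega(u_j).$$
So the draw gives
$$\Omega(u_{j+1})\ge\frac{(1-\gamma/16)^2}{1-\gamma/4}\,\Omega(u_j)\ge(1+\gamma/8)\,\Omega(u_j).$$

By (7), $\Omega(u_j)\le\|\beta\|_H\le C\sigma$, so this growth cannot last for $J$ steps. Thus some $u_j$ has $\|u_j\|_{S_1}^2\le\gamma$. Step 5 picks it with probability at least $1/(J+1)$, and $\mathcal U$ stays valid. Since $\|u_j\|_H=1$, (7) gives an index $i\notin B(\mathcal U)$ with $\|u_j\|_{S_i}^2\ge p_{\min}/5$. So $B(\mathcal U)$ grows. ∎

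## C Proof for Learning All the Weights

**Proof of Theorem 1.** Let $M=d\sigma/\Delta\ge2$. There are $O(\log M)$ epochs and at most $M^{O(1)}$ queries in total. Each queried form depends only on coins and on earlier batches, so it is independent of the batch that answers it. By Lemma 7 and a union bound, all queries are accurate except with probability $M^{-C}$, where $C$ can be made as large as we like.

*The epochs.* We claim that $\operatorname{res}(v)\le s$ throughout. This holds at the start. If $\operatorname{res}(v)<s/2$, then $v$ itself has $\operatorname{res}(v)^2\le(1-\varepsilon^2/4)s^2$. Otherwise, note that the trials are independent given the data. By Lemma 4, except with probability $M^{-C}$, either some query is inaccurate or some candidate satisfies this bound.

The expected score of a candidate $v'$ is $\sum_ip_i\exp(-A\|w_i-v'\|_{S_i}^2/s^2)$. Put $a=e^{-A(1-\varepsilon^2/8)}$, which is a constant. The expected score is at least $2a$ if $\operatorname{res}(v')^2\le(1-\varepsilon^2/4)s^2$. It is less than $a$ if $\operatorname{res}(v')^2>(1-\varepsilon^2/8)s^2$. By Hoeffding's inequality, all scores are estimated to within $a/3$, except with probability $M^{-C}$. This proves the claim.

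*Exact recovery.* At step 3, say $\|w_1-v\|_{S_1}\le s$. Then $\|w_1-v\|\le\sigma s\le\Delta/2$, so $\|w_j-v\|_{S_j}\ge\Delta/(2\sigma)$ for $j\ne1$. A sample from component $1$ has absolute residual above $\sqrt s$ with probability at most $s$. Any other sample has absolute residual at most $\sqrt s$ with probability $O(\sigma\sqrt s/\Delta)$.

Since $s$ is a large negative power of $M$, neither event happens among the $Cd$ samples, except with probability $M^{-C}$. At least $d$ of these samples come from component $1$, except with probability $1/(100kd)$. Almost surely the kept samples then determine $w_1$.

*Removing a component.* A sample from component $j\ne1$ satisfies $y=\langle w_1,x\rangle$ with probability zero. So step 4 leaves an exact instance of (1) with $k-1$ components, which satisfies (A1)–(A3). By a Chernoff bound, discarding samples costs only a constant factor. The total failure probability is at most $1/(10d)$.

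*Cost.* An epoch uses $O(JT)=O(\log^2\sigma)$ batches, each of size
$$O\big((d+\sigma^4)\,\sigma^{4k-4}\log^2\sigma\log M\big).$$
Multiplying by the number of epochs gives the sample bound. There are $\sigma^{O(1)}\tilde O(1)$ queries, and each takes time $\sigma^{O(1)}\tilde O(d^3)$ together with its linear algebra. ∎

## D Proofs for the Lower Bound

**Proof of Lemma 5.** By the definition of $\nu_i$,
$$\nu_i(1+e_i-\tau_i^2)=\nu_i-\frac{4\eta\kappa_i}{\omega_i^2}-\nu_0=\frac{\eta h}{a_i\omega_i^2}=\frac{\nu_ig_i^2}{a_i}.$$
So $\det R_{i\pm}=g_i^2/a_i$. Direct multiplication now shows that, in component $(i,\pm)$,
$$\mathbb E[yz]=R_{i\pm}w_{i\pm}=(\pm g_i,0)^\top,\qquad\mathbb Ey^2=a_i. \tag{14}$$
We also have $\sqrt{\eta hm}\,w_{i\pm}=\omega_i(\pm1,-1)^\top+O(\eta)$, with a constant that does not depend on $\eta$. The $k$ vectors $\omega_i(\pm1,-1)^\top$ are distinct and nonzero.

Fix $\eta$ small. Then all proportions are at least $1/(2k)$, and all norms and pairwise distances of the $w_{i\pm}$ are within constant factors of one another. Each $R_{i\pm}$ has trace in $(0,3]$ and determinant at least $ch$. So all covariances of $x$ have spectrum in $[c_1h,3]$, for a constant $c_1>0$.

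Take $h=3/(c_1\sigma^2)$, which is at most $\eta$ for $\sigma\ge\sigma_k$. Multiplying $x$ by $(c_1h)^{-1/2}$ gives (A1). Scaling $y$ so that the largest weight vector has norm one gives (A3). ∎

**Proof of Lemma 6.** Let $\varphi_a$ be the density of $\mathcal N(0,a)$, and let $\psi=\sum_i\nu_i\varphi_{a_i}$ be the density of $y$. By (14) and exponential tilting,
$$\psi(y)\,\mathbb E\big[e^{\langle t,z\rangle-\|t\|^2/2}\mid y\big]=\sum_{i,\pm}\frac{\nu_i}2\,e^{e_it_1^2/2\,\pm\,\tau_it_1t_2}\,\varphi_{a_i}(y\mp g_it_1).$$
We expand in $t$. The linear term cancels between the two signs, so $\Lambda_1=0$.

Put $\Phi(\alpha)=\varphi_{1+h\alpha}(y)$. By the heat equation, $\Phi'(\alpha_i)=\frac h2\varphi_{a_i}''(y)$. The quadratic term is
$$\frac{t_1^2}2\sum_i\nu_i\big(e_i\varphi_{a_i}+g_i^2\varphi_{a_i}''\big)=\eta\,t_1^2\sum_i\frac{\Phi'(\alpha_i)-2\kappa_i\Phi(\alpha_i)}{\omega_i^2}.$$
The cubic term is
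$$-t_1^2t_2\sum_i\nu_i\tau_ig_i\,\varphi_{a_i}'=-\sqrt{\eta\nu_0h}\;t_1^2t_2\sum_i\frac{\partial_y\Phi(\alpha_i)}{\omega_i}.$$
By Lemma 10, the sums on the right are divided differences in $\alpha$, of orders $2m-1$ and $m-1$. Each derivative in $\alpha$ contributes a factor $h$. For $h\le1/2$ we obtain
$$\psi\|\zeta_2\|_F\le Ch^{k-1}E(y),\qquad\psi\|\zeta_3\|_F\le Ch^{(k-1)/2}E(y),$$
where $E(y)=(1+|y|)^{2k}e^{-y^2/3}$. Since $\psi(y)\ge ce^{-y^2/2}$, the integral $\int E^2/\psi$ is bounded. This gives the bounds on $\Lambda_2$ and $\Lambda_3$.

Finally, $\mathbf h_j(z)=\mathbb E_{z'}(z+\sqrt{-1}\,z')^{\otimes j}/\sqrt{j!}$, where $z'\sim\mathcal N(0,I_2)$. By Jensen's inequality and $R_{i\pm}\preceq3I$,
$$\Lambda_j\le\frac{\mathbb E(\|z\|^2+\|z'\|^2)^j}{j!}\le\frac{3^j\,\mathbb E(\chi_4^2)^j}{j!}=6^j(j+1)\le12^j.\qquad∎$$

**Proof of Theorem 2.** *Part 1.* Write $\mathbf x,\mathbf y$ for all the covariates and all the labels. Expand
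$$F=\sum_{|I|\le D}F_I(\mathbf y)H_I(\mathbf x)$$
in orthonormal Hermite polynomials. The labels have the same law under $\mathbb P$ and $\mathbb Q$, and $\sum_{I\ne0}\mathbb EF_I^2\le\operatorname{Var}_{\mathbb Q}F$. By Cauchy–Schwarz, it suffices to prove that
$$\chi:=\sum_{1\le|I|\le D}\mathbb E\big(\mathbb E_{\mathbb P}[H_I(\mathbf x)\mid\mathbf y]\big)^2\le\frac1{100}.$$

The matrix $U$ is independent of the labels, and the samples are independent given $U$. The generating function shows that $\mathbb E[\mathbf h_j(x)\mid y,U]=U^{\otimes j}\zeta_j(y)$. The orthonormal Hermite polynomials of degree $j$ are the coordinates of $\mathbf h_j$ in an orthonormal basis of the symmetric tensors. So, with an independent copy $U'$ of $U$,
$$\chi=\mathbb E_{U,U'}\sum_{1\le j_1+\dots+j_N\le D}\ \prod_{l=1}^N\mathbb E_y\big\langle U^{\otimes j_l}\zeta_{j_l},\,U'^{\otimes j_l}\zeta_{j_l}\big\rangle\le\sum_{n=1}^D\Gamma_n\,\mathbb E\|U^\top U'\|^n.$$
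Here $\Gamma_n$ is the coefficient of $t^n$ in $\Gamma(t)^N$, where $\Gamma(t)=\sum_j\Lambda_jt^j$.

Each of the four entries of $U^\top U'$ is distributed as a coordinate of a uniform unit vector. Hence $\mathbb E\|U^\top U'\|^n\le(C_1n/d)^{n/2}$ for an absolute constant $C_1$.

For $0<t\le1/24$, Lemma 6 and the inequality $2h^{k-1}t^3\le h^{2k-2}t^2+t^4$ give
$$\Gamma(t)\le1+C(h^{2k-2}t^2+t^4).$$
All coefficients are nonnegative, so $\Gamma_n\le\Gamma(t)^N/t^n$. Choose $t=1000\sqrt{C_1n/d}$, which is at most $1/24$ because $n\le D\le cd$. The $n$-th term is then at most
$$1000^{-n}\exp\Big(Cn\Big(\frac{Nh^{2k-2}}d+\frac{ND}{d^2}\Big)\Big).$$
Since $h=\Theta(\sigma^{-2})$, the assumption on $N$ makes this at most $(e/1000)^n$ when $c$ is small. Summing over $n$ gives $\chi\le1/100$.

*Part 2.* The scaled weight vectors have norms bounded below by a constant. So if $v$ is within $c$ of one of them, then $\hat v=v/\|v\|$ is, up to sign, within $O(\eta+c)$ of one of the two vectors $U(\pm1,-1)^\top/\sqrt2$.

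In unscaled coordinates, $\langle\hat v,x\rangle$ then has variance $2+O(\eta+c)$ on components of total proportion $1/2$. Its fourth moment is therefore at least $5$ when $\eta$ and $c$ are small. In the null model, the fourth moment is $3$ in every direction. The eighth moments are bounded in both models, so $O(1)$ new samples distinguish the two cases with error at most $0.1$. ∎

## E Tools

**Lemma 7 (Accuracy).** *Fix a form $\ell$ and $0<\iota\le1/2$. A query on $n\ge C(d+\theta^{-2})\delta^{-2}\log(1/\iota)$ independent samples is accurate with probability at least $1-\iota$.*

*Proof.* By linearity it suffices to treat the $2k+1$ monomials. For a unit vector $v$, the variable $\sin(t\ell)\langle v,x\rangle$ is sub-Gaussian and $\cos(t\ell)\langle v,x\rangle^2$ is sub-exponential. Their norms are bounded by absolute constants, for all $t$ and $\ell$.

Apply the Hoeffding and Bernstein inequalities on a $1/4$-net of the unit sphere (Vershynin, 2018, Chapters 2 and 4). This bounds the first two errors in (4) by $C\sqrt{(d+\log(1/\iota))/n}$. A net of the unit sphere of $\mathcal G$ bounds the third by $C\sqrt{(k+\log(1/\iota))/n}$. ∎

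**Lemma 8 (Carbery and Wright, 2001).** *Let $X$ be a polynomial of degree at most two in a Gaussian vector, with $\mathbb EX^2>0$. Then $\Pr[|X|\le t(\mathbb EX^2)^{1/2}]\le C\sqrt t$ for all $t>0$, where $C$ is absolute.*

**Lemma 9 (Spanner).** *Let $\mathcal M$ be a linear space of symmetric operators on a Euclidean space, with $\dim\mathcal M\le k$. Using $O(1)$ eigendecompositions, one can find a set $Z$ of at most $k$ unit vectors such that $\|M\|\le2k\max_{z\in Z}|z^\top Mz|$ for all $M\in\mathcal M$. An empty maximum is read as zero.*

*Proof.* Awerbuch and Kleinberg (2008) prove the following. If a compact set spans $\mathbb R^r$, then $O(r^2\log(2r))$ linear optimizations over it find $r$ of its points such that every point of the set is a combination of them with coefficients in $[-2,2]$.

Let $M_1,\dots,M_r$ be a basis of $\mathcal M$. Apply this result to $\{(v^\top M_av)_{a\le r}:\|v\|=1\}$, which spans $\mathbb R^r$. Linear optimization over this set is an eigenvector computation. Let $Z$ consist of the $r$ unit vectors found. For every unit $v$ and every $M\in\mathcal M$, the number $v^\top Mv$ is then a combination of the $z^\top Mz$ with coefficients in $[-2,2]$. ∎

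**Lemma 10 (Divided differences).** *Let $\alpha_i,\omega_i,\kappa_i$ be as in Section 6, and let $\Phi$ be a smooth real function on $[0,1]$. There are $\alpha,\alpha'\in[0,1]$ such that*
$$\sum_i\frac{\Phi(\alpha_i)}{\omega_i}=\frac{\Phi^{(m-1)}(\alpha)}{(m-1)!},\qquad\sum_i\frac{\Phi'(\alpha_i)-2\kappa_i\Phi(\alpha_i)}{\omega_i^2}=\frac{\Phi^{(2m-1)}(\alpha')}{(2m-1)!}.$$

*Proof.* The first sum is the coefficient of degree $m-1$ in the Lagrange interpolant of $\Phi$ at the nodes. The second is the coefficient of degree $2m-1$ in the Hermite interpolant that matches $\Phi$ and $\Phi'$ there. In each case, apply Rolle's theorem repeatedly to the difference between $\Phi$ and its interpolant. ∎
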